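# On the exact step-size threshold for d-stationarity of stochastic PGMs in sparse regression with a strongly convex loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakayama and Gotoh proved that proximal gradient methods (PGMs) accumulate at d-stationary points, and not merely at limiting (l-) stationary points. This paper determines how far that guarantee extends to stochastic gradients with diminishing step sizes $\alpha_t$, for the trimmed $\ell_1$ penalty on groups of $m$ variables. We assume a smooth strongly convex loss, a large or infinite penalty parameter, nondegenerate noise with full support and all moments, and regularly decaying step sizes such as $t^{-\gamma}$ with $0<\gamma<1$. The iterates then converge almost surely. If $\sum_t\alpha_t^{m/2}=\infty$, the possible limits are exactly the d-stationary points, which are local minimizers. If $\sum_t\alpha_t^{m/2}<\infty$, they are exactly the l-stationary points. The loss of d-stationarity is caused by the noise, since the same step sizes with exact gradients always give a d-stationary point. As an application, we characterize when online group hard thresholding is consistent in isotropic Gaussian regression.

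**Keywords:** Stochastic proximal gradient method · D-stationary points · Trimmed lasso · Group sparsity · Recurrence and transience

## 1 Introduction

In sparse regression, a local method should at least not leave a useful variable out of the model while the cardinality budget still has room for it. For the exact penalty formulation of Gotoh et al. [5], d-stationarity excludes this failure, whereas l-stationarity and criticality do not.

Nakayama and Gotoh [12] showed that PGMs attain d-stationarity without modification. They contrasted this with proximal DC algorithms, which returned overly sparse solutions in their experiments. Their proof uses exact gradients and step sizes bounded away from zero. When samples arrive one at a time, however, the gradient is noisy and the step size is usually sent to zero.

The purpose of this paper is to find exactly where the guarantee breaks down. We work with a smooth strongly convex loss, a large penalty parameter, regularly decaying step sizes $\alpha_t$, and nondegenerate noise with full support and all moments (Assumption 4.1). Our findings are as follows.

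- Suppose that variables are selected in groups of size $m$. If $\sum_t\alpha_t^{m/2}=\infty$, stochastic PGM converges almost surely to a d-stationary point. No genericity of the data and no growing mini-batch is needed. The condition always holds for $m\le2$, and thus for the sparse regression problem of [12], where $m=1$.
- This cannot be improved. If $\sum_t\alpha_t^{m/2}<\infty$, then on every instance and from every initial point, every l-stationary point is the limit with positive probability. With exact gradients, the same step sizes give d-stationarity.
- We determine all possible limits for groups of unequal sizes. For example, consider isotropic Gaussian regression with $\alpha_t=t^{-1/2}$ and the true number of groups as the budget. The method is consistent if and only if each irrelevant group has at most four variables.

To our knowledge, no such criterion has been given before. Table 1.1 compares it with earlier results.

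**Table 1.1: Accumulation points of PGM**

| gradients | step sizes | accumulation points | reference |
|---|---|---|---|
| exact | bounded away from zero | d-stationary | [12] |
| stochastic | diminishing | critical in a Clarke sense | [2, 11] |
| exact | diminishing | d-stationary | Proposition 4.9 |
| stochastic | $\sum\alpha_t^{m/2}=\infty$ | exactly the d-stationary points | Corollary 4.8 |
| stochastic | $\sum\alpha_t^{m/2}<\infty$ | exactly the l-stationary points | Corollary 4.8 |

*The first two rows hold for wider classes of problems than the last three.*

Section 2 gives the formulation, and Section 3 reviews the algorithms and known results. Section 4 establishes the threshold, which Section 5 applies to online regression. Section 6 concludes. The auxiliary results are proved in the Appendix.

## 2 Formulation and motivation

Split $x\in\mathbb R^p$ into groups $x^1,\dots,x^n$ with $x^j\in\mathbb R^{m_j}$. Write $\operatorname{supp}x=\{j:x^j\ne0\}$ and $\|x\|_0=|\operatorname{supp}x|$, and let $\nabla_j$ denote the gradient with respect to $x^j$. For $1\le K<n$ we consider

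$$
\underset{x}{\text{minimize}}\quad F(x):=f(x)+\lambda T_K(x),\qquad T_K(x):=\min_{|S|=K}\sum_{j\notin S}\|x^j\|. \tag{2.1}
$$

When all $m_j=1$, this is the problem of [5, 12]; see [19] for the group version. We allow $\lambda=\infty$, with $\infty\cdot0=0$, which gives the constraint $\|x\|_0\le K$. We denote by $D(x)$ the distance from $x$ to $\{\|\cdot\|_0\le K\}$.

The following heuristic, which is not used in the proofs, explains the role of the group size. Take two groups of size $m$, $K=1$, a unit vector $e$, and

$$
f(x)=\tfrac12\|x^1\|^2+\tfrac12\|x^2-e\|^2. \tag{2.2}
$$

If the useless group $x^1$ is selected, it decays to zero. It gives up its place to $x^2$ only when its norm is $O(\alpha_t)$. Noise keeps it at a typical distance $\sqrt{\alpha_t}$ from zero, so at time $t$ it is that small with probability of order $\alpha_t^{m/2}$. If these probabilities are summable, it may keep its place forever, and the iterates then tend to the origin.

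## 3 Existing algorithms

### 3.1 PGM and GIST

With $\alpha_t=1/\eta_t$, PGM computes $x_{t+1}\in\operatorname{Prox}_{\alpha_t\lambda T_K}(x_t-\alpha_t\nabla f(x_t))$. The proximal mapping at $y$ keeps $K$ groups of largest norm. It *shrinks* each other group to $(1-\alpha_t\lambda/\|y^j\|)_+\,y^j$. In particular,

$$
\text{group } j \text{ is not shrunk if } \|y^j\|>D(y). \tag{3.1}
$$

**Definition 1.** A point $\bar x\in\operatorname{dom}F$ is *d-stationary* if $F'(\bar x;d)\ge0$ for all $d$. It is *l-stationary* if $0$ belongs to the limiting subdifferential $\partial F(\bar x)$.

Theorem 4.3 of [12] gives d-stationarity of the accumulation points of GIST, a PGM with a nonmonotone line search. Pauwels [15] and Olikier and Waldspurger [14] prove related results for projections onto closed sets. Kume and Yamada [7] obtain proximal stationarity under a locally Lipschitz gradient. Some other deterministic first-order methods can converge to points that are only l-stationary [9, 14].

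### 3.2 Stochastic PGM

From $x_0\in\operatorname{dom}F$, stochastic PGM iterates

$$
y_t=x_t-\alpha_t\big(\nabla f(x_t)+\xi_t\big),\qquad x_{t+1}\in\operatorname{Prox}_{\alpha_t\lambda T_K}(y_t), \tag{3.2}
$$

with ties broken by any measurable rule. For $\lambda=\infty$ this is stochastic iterative hard thresholding [13].

Davis et al. [2] and Majewski et al. [11] give conditions under which such methods accumulate at critical points defined by Clarke subdifferentials. Xu et al. [18] use large mini-batches to find points with a small regular subgradient, which in the limit certifies only l-stationarity.

Randomness is usually found to improve the limit. It excludes unstable equilibria [16], and random perturbations can make DC algorithms d-stationary [4, 6]. Schechtman [17] and Li and Hu [10] study when the stochastic subgradient method avoids sharply repulsive critical points, which can persist under linear perturbations of the objective. The spurious l-stationary points studied here disappear under a small generic linear perturbation. Section 5 shows that irrelevant inputs nevertheless create them.

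Our criterion is an analogue of the Dvoretzky–Erdős test for random walks [3]. Its proof uses radial Lyapunov functions in the manner of Lamperti [8]. Lemma 4.3 follows the differential inclusion method of [1, 2].

## 4 Stochastic PGM's convergence to d-stationary points

Let $x_t$ be $\mathcal F_t$-measurable and $\xi_t$ be $\mathcal F_{t+1}$-measurable. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$.

**Assumption 4.1.**

- (i) $f$ is $L$-smooth and $\mu$-strongly convex, and $(1+L/\mu)\|\nabla f(0)\|<\lambda\le\infty$.
- (ii) For some $\delta\in(0,1)$ and all large $t$, the numbers $\eta_t=1/\alpha_t>0$ satisfy $\eta_t\ge t^\delta$ and $0\le\eta_{t+1}-\eta_t\le t^{-\delta}$.
- (iii) $\mathbb E_t\xi_t=0$, and $\mathbb E_t\|\xi_t\|^q\le C_q(1+\|x_t\|)^q$ for every $q\ge 1$. Moreover, $\mathbb E_t\xi_t\xi_t^\top=\Sigma(x_t)$, where $\Sigma$ is locally Lipschitz and positive definite.
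- (iv) For every $R>0$ there is $\pi_R>0$ such that $\mathbb P_t(\|\xi_t-v\|<1/R)\ge\pi_R$ whenever $v$ is $\mathcal F_t$-measurable and $\|x_t\|,\|v\|\le R$.

Condition (ii) covers $\alpha_t=a\,t^{-\gamma}(\log t)^{b}$ with $a>0$, $0<\gamma<1$ and $b\in\mathbb R$. It implies $c\,t^{\delta-1}\le\alpha_t\le t^{-\delta}$ for some $c>0$ and all large $t$.

**Definition 2.** Group $j$ is *transient* if $\sum_t\alpha_t^{m_j/2}<\infty$, and *recurrent* otherwise.

Every group with $m_j\le2$ is recurrent. The candidates for the limit form the set

$$
\mathcal X:=\{x:\ \|x\|_0\le K,\ \ \nabla_jf(x)=0\text{ for all }j\in\operatorname{supp}x\}.
$$

This set is finite, because each of its points minimizes $f$ on a coordinate subspace. For $\bar x\in\mathcal X$ we partition the groups into

$$
I=\operatorname{supp}\bar x,\qquad Z=\{j\notin I:\nabla_jf(\bar x)=0\},\qquad G=\{j:\nabla_jf(\bar x)\ne0\}.
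$$

We begin with two lemmas. The first is elementary and is close to the exact penalty results of [19].

**Lemma 4.2.** *Under Assumption 4.1(i), $\bar x$ is l-stationary if and only if $\bar x\in\mathcal X$ and $|Z|\ge K-|I|$. It is d-stationary if and only if $\bar x\in\mathcal X$ and either $|I|=K$ or $G=\emptyset$. Every d-stationary point is a local minimizer.*

**Lemma 4.3.** *Under Assumption 4.1(i)–(iii), $x_t$ converges almost surely to a point of $\mathcal X$.*

The proofs are in Sections A.1 and A.2.

### 4.1 Behavior near a candidate limit

In this subsection Assumption 4.1 holds and $\bar x\in\mathcal X$ is fixed. The letters $c,C$ and the constants in $O(\cdot)$ are positive, deterministic and independent of $t$. "Large $t$" means beyond a deterministic threshold.

Choose $\varrho>\|\nabla f(0)\|/\mu$ with $\|\nabla f(0)\|+L\varrho<\lambda$, and let $\mathcal B=\{\|x\|\le\varrho\}$. The set $\mathcal X$ lies in the interior of $\mathcal B$ (Section A.1). Let $\mathcal N\subset\mathcal B$ be a closed ball centered at $\bar x$ that contains no other point of $\mathcal X$. We take its radius to be at most $1$, at most $\|\bar x^j\|/2$ for $j\in I$, and at most $\|\nabla_jf(\bar x)\|/(2L)$ for $j\in G$.

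When $\lambda<\infty$ the iterates need not satisfy the cardinality constraint, so we observe them at selected times. For a constant $R_0$, call $t$ a *sparse time* if $x_t\in\mathcal N$ and $D(x_t)\le R_0\alpha_t$. At such a time, at most $K$ groups have norm above $R_0\alpha_t$.

The *cycle* starting at $t$ ends at the first $t'>t$ that is sparse or has $x_{t'}\notin\mathcal N$. Within a cycle we write

$$
\alpha=\alpha_t,\qquad d=-\sum_{s=t}^{t'-1}\alpha_s\big(\nabla f(x_s)+\xi_s\big).
$$

**Lemma 4.4.** *There is $R_0\ge1$ with the following properties. Almost surely on $\{x_t\to\bar x\}$, there are infinitely many sparse times. At each large sparse time $t$ there is an $\mathcal F_{t'}$-measurable $\Lambda\ge1$, with $\mathbb E_t\Lambda^q=O(1)$ for every $q$, such that:*

- *(a) $t'-t\le\Lambda$, $\ \|d\|\le\alpha\Lambda$, $\ \|x_{t'}-x_t\|\le\alpha\Lambda$, and $1\le\alpha/\alpha_{t'}\le1+t^{-\delta}\alpha\Lambda$.*
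- *(b) If $\|x_t^j\|>\alpha\Lambda$, then $x_{t'}^j=x_t^j+d^j$.*
- *(c) For some $\mathcal F_t$-measurable $\theta_1,\theta\in[1,C]$ and all $i,j\notin G$,*

$$
\mathbb E_td=-\theta_1\alpha\nabla f(x_t)+O(\alpha^2),\qquad
\mathbb E_t\,d^i(d^j)^\top=\theta\alpha^2\Sigma_{ij}(\bar x)+O\big(\alpha^2(\|x_t-\bar x\|+\alpha)\big).
$$

The proof is in Section A.3. We next rescale by the size of the fluctuations:

$$
Y_t=\frac{\|x_t-\bar x\|^2}{\alpha_t},\qquad r_t^i=\frac{\|\Sigma_{ii}(\bar x)^{-1/2}x_t^i\|}{\sqrt{\alpha_t}}\quad(i\in Z).
$$

Given $\kappa>0$, put $\beta=\min\{\kappa,1\}/4$, fix an integer $k\ge\kappa+2$, and define

$$
h_t^+(r)=r^{-\kappa}\Big(1+r^\beta-\big(\tfrac{\sqrt{\alpha_t}}{r}\big)^\beta\Big),\qquad
h_t^-(r)=r^{-\kappa}\Big(1-r^\beta+r^{2\beta}+\big(\tfrac{\sqrt{\alpha_t}}{r}\big)^\beta\Big).
$$

These are perturbations of the Newtonian potential in dimension $\kappa+2$. Where $(\sqrt{\alpha_t}/r)^\beta\le1/2$, the function $h_t^+$ is decreasing and at least $r^{-\kappa}/2$. The function $h_t^-$ is positive, and

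$$
-r\,(h_t^-)'(r)\ge\kappa r^{-\kappa}\big(1-r^\beta+r^{2\beta}/2\big)\ge\kappa r^{-\kappa}/2. \tag{4.1}
$$

**Lemma 4.5.** *There are constants $c_0,R_1>0$ with the following property. Let $t$ be a large sparse time with $\|x_t^j\|\le R_0\alpha$ for all $j\in G$. Then*

$$
\mathbb E_tY_{t'}^k\le Y_t^k-\mu\alpha Y_t^k+C\alpha. \tag{4.2}
$$

*Let $i\in Z$ satisfy $r:=r_t^i\ge R_1\sqrt\alpha$, and put $A^i=\{\Lambda\sqrt\alpha\le c_0r\}$. Then $r_{t'}^i\ge r/2$ on $A^i$. If $m_i\ge\kappa+2$, then*

$$
\mathbb E_t\big[h_{t'}^+(r_{t'}^i)\mathbf 1_{A^i}\big]+\alpha^{-\kappa/2}\big(1-\mathbb P_t(A^i)\big)\le h_t^+(r)+C\alpha(1+Y_t^k). \tag{4.3}
$$

*If $m_i\le\kappa+2$, then*

$$
\mathbb E_t\big[h_{t'}^-(r_{t'}^i)\mathbf 1_{A^i}\big]\ge h_t^-(r)+c\,\alpha\, r^{\beta-\kappa-2}-C\alpha(1+Y_t^k). \tag{4.4}
$$

The proof is in Section A.4. For $R\ge R_0$, we say that $j\in G$ is *$R$-exposed* at a sparse time $t$ if at most $K-1$ other groups have norm above $R\alpha_t$. Such a group has a chance to enter the model.

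**Lemma 4.6.** *For each $R\ge R_0$ there is $\pi>0$ such that $\mathbb P_t(x_s\notin\mathcal N\text{ for some }s>t)\ge\pi$ at every large sparse time $t$ at which some $j\in G$ is $R$-exposed.*

The proof is in Section A.5.

### 4.2 The threshold

**Theorem 4.7.** *Suppose that Assumption 4.1 holds, and let $x_0\in\operatorname{dom}F$ be arbitrary. The sequence (3.2) converges almost surely to a point of $\mathcal X$. For $\bar x\in\mathcal X$, we have $\mathbb P(x_t\to\bar x)>0$ if and only if*

$$
\bar x\text{ is d-stationary,}\quad\text{or}\quad Z\text{ contains at least }K-|I|\text{ transient groups.} \tag{4.5}
$$

*Moreover, let $J\subset Z$ consist of $K-|I|$ transient groups, and fix $u$ with $\operatorname{supp}u=J$. The run started at time $T$ from $\bar x+\sqrt{\alpha_T}\,u$ converges to $\bar x$ with probability tending to one as $T\to\infty$.*

*Proof.* The first assertion is Lemma 4.3.

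**Sufficiency of (4.5).** If there is a nonempty set $J$ as in the statement, put $\kappa=\min_{i\in J}m_i-2>0$. Otherwise $\bar x$ is d-stationary, and we put $J=\emptyset$, $u=0$ and $\kappa=2/\delta$. In both cases $\sum_t\alpha_t^{1+\kappa/2}<\infty$, and either $|I\cup J|=K$ or $G=\emptyset$.

Enlarge $R_1$ so that $(2/R_1)^\beta\le1/2$ and so that $r_t^i\ge R_1\sqrt{\alpha_t}$ implies $\|x_t^i\|>R_0\alpha_t$. Call a sparse time *safe* if $r_t^i\ge R_1\sqrt{\alpha_t}$ for all $i\in J$. At a large safe time all groups in $I\cup J$ have norm above $R_0\alpha_t$. Hence no group in $G$ does, and Lemma 4.5 applies. Define

$$
U_t=\alpha_t^{\kappa/2}\Big(\sum_{i\in J}h_t^+(r_t^i)+BY_t^k\Big).
$$

Run cycles from a large safe time $T$. Stop when some $A^i$ with $i\in J$ fails, and in that case set $U_{t'}=1$. Stop also when a cycle ends at a time that is not safe.

On $A^i$ we have $h_{t'}^+(r_{t'}^i)\ge(r_{t'}^i)^{-\kappa}/2$, so $U\ge0$ up to and including the stop. Since $\alpha_{t'}\le\alpha_t$, inequalities (4.2) and (4.3) give, for a large constant $B$,

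$$
\mathbb E_tU_{t'}\le U_t+C\alpha_t^{1+\kappa/2}.
$$

At the stop we have $U_{t'}\ge R_1^{-\kappa}/2$. Indeed, either $U_{t'}=1$, or $r_{t'}^i<R_1\sqrt{\alpha_{t'}}$ for some $i\in J$, or $x_{t'}\notin\mathcal N$. In the last case $U_{t'}\ge c\,\alpha_{t'}^{\kappa/2-k}\ge1$. Therefore

$$
\mathbb P_T(\text{the run is ever stopped})\le C\Big(U_T+\sum_{t\ge T}\alpha_t^{1+\kappa/2}\Big). \tag{4.6}
$$

A run that is never stopped stays in $\mathcal N$, and so converges to $\bar x$ by Lemma 4.3.

Put $y^*=\bar x+\sqrt{\alpha_T}\,u$. If $\|x_T-y^*\|\le\alpha_T$ and $T$ is large, then $T$ is safe and $U_T=O(\alpha_T^{\kappa/2})$. The bound (4.6) then tends to zero, which proves the last assertion of the theorem.

From any $x_0$, Assumption 4.1(iv) gives $\|y_{T-1}-y^*\|\le\alpha_T$ with positive probability. By (3.1), the groups in $I\cup J$ are then not shrunk. Shrinking the other groups does not increase the distance to $y^*$. Thus $\|x_T-y^*\|\le\alpha_T$, and $\mathbb P(x_t\to\bar x)>0$.

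**Necessity of (4.5).** Suppose that (4.5) fails. Then $G\ne\emptyset$, $|I|<K$, and every subset of $Z$ of size $K-|I|$ contains a recurrent group.

If the largest size $m$ of a recurrent group is at least $3$, put $\kappa=m-2$. Otherwise put $\kappa=2\delta$. In both cases $\sum_t\alpha_t^{1+\kappa/2}=\infty$, and $m_i\le\kappa+2$ for every recurrent $i$. We prove the following for a large constant $R$.

*Claim. From any large sparse time, the iterates almost surely leave $\mathcal N$ or reach a sparse time at which some $j\in G$ is $R$-exposed.*

With $\max\emptyset=0$, define

$$
V_s=\max\big\{h_s^-(r_s^i):\ i\in Z\text{ recurrent},\ \|x_s^i\|>R_0\alpha_s\big\}-BY_s^k.
$$

Since $h_s^-$ is decreasing, $V_s\le C\alpha_s^{-\kappa/2}$.

Consider a large sparse time $t$ with no exposed group. Exactly $K$ groups have norm above $R\alpha$, none of them lies in $G$, and all others have norm at most $R_0\alpha$. These $K$ groups include $I$, so they also include a recurrent group of $Z$. Let $i$ attain the maximum in $V_t$, and put $r=r_t^i$.

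For large $R$ we have $r\ge R_1\sqrt\alpha$, and $\|x_{t'}^i\|>R_0\alpha_{t'}$ on $A^i$. Consequently $V_{t'}\ge V_t+X$, where $X$ is defined by

$$
V_t+X=h_{t'}^-(r_{t'}^i)\mathbf 1_{A^i}-BY_{t'}^k.
$$

For large $B$, inequalities (4.2) and (4.4) give constants $c_1,C_1>0$ with

$$
\mathbb E_tX\ge\alpha(c_1W-C_1),\qquad W:=1+r^{\beta-\kappa-2}+Y_t^k. \tag{4.7}
$$

To remove the negative term, we compose with $\Theta(v)=\int_0^v\exp(\Gamma\arctan\tau)\,d\tau$, where $\Gamma>0$. The derivative $\Theta'$ lies between two positive constants, $\Theta''(v)=\Gamma\Theta'(v)/(1+v^2)$, and $\Theta'''$ is bounded. We show that, for a suitable $\Gamma$ and large $t$,

$$
\mathbb E_t\Theta(V_t+X)\ge\Theta(V_t)+c\,\alpha W. \tag{4.8}
$$

If $W\ge2C_1/c_1$, this follows from (4.7) and the convexity of $\Theta$.

Otherwise $Y_t$, $r$, $1/r$ and $|V_t|$ are bounded, because $r\le C\sqrt{Y_t}$. Let $\ell$ be the gradient of

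$$
z\mapsto h_t^-\big(\|\Sigma_{ii}(\bar x)^{-1/2}z^i\|\big)-B\|z\|^{2k}
$$

at $z=(x_t-\bar x)/\sqrt\alpha$. The expansions (A.4) and (A.5) of Section A.4 give

$$
X=\langle\ell,d\rangle/\sqrt\alpha+O(\alpha\Lambda^{3k}).
$$

This also holds off $A^i$, since $\alpha\Lambda^2\ge c$ there. By (4.1), $\langle\ell,z\rangle\le-c$, so $c\le\|\ell\|\le C$. For $j\in G$ we have $\ell^j=O(\sqrt\alpha)$. Lemma 4.4(c) and the positive definiteness of $\Sigma(\bar x)$ now give $\mathbb E_tX^2\ge c_2\alpha$, with $c_2>0$ independent of $\Gamma$. Also $\mathbb E_t|X|^3=O(\alpha^{3/2})$. By Taylor's formula,

$$
\mathbb E_t\Theta(V_t+X)-\Theta(V_t)\ge\alpha\,\Theta'(V_t)\Big(\frac{\Gamma c_2}{2(1+V_t^2)}-C_1\Big)-O(\alpha^{3/2}).
$$

A large $\Gamma$ gives (4.8).

Now put $U_s=\alpha_s^{\kappa/2}\Theta(V_s)$, which is bounded above. We have $\Theta(V_t+X)\le Ch_t^-(r/2)\le CW$. Lemma 4.4(a) gives

$$
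0\le\alpha^{\kappa/2}-\alpha_{t'}^{\kappa/2}\le Ct^{-\delta}\alpha^{1+\kappa/2}\Lambda.
$$

Combining these bounds with (4.8) and $\mathbb E_t(t'-t)\le C$, we obtain for large $t$

$$
\mathbb E_tU_{t'}-U_t\ \ge\ (c-Ct^{-\delta})\,\alpha^{1+\kappa/2}W\ \ge\ c'\,\mathbb E_t\sum_{s=t}^{t'-1}\alpha_s^{1+\kappa/2}.
$$

Let $\nu$ be the first time of exit or exposure. Summing over cycles gives $\mathbb E_t\sum_{t\le s<\nu}\alpha_s^{1+\kappa/2}<\infty$, because $U$ is bounded above. The full series diverges, so $\nu<\infty$ almost surely. This proves the claim.

Finally, let $E_T$ be the event that $x_s\to\bar x$ and $x_s\in\mathcal N$ for all $s\ge T$. By Lemma 4.4 and the claim, almost surely on $E_T$ some group is exposed infinitely often. At those times $\mathbb P_t(E_T)\le1-\pi$ by Lemma 4.6. Lévy's zero–one law gives $\mathbb P_t(E_T)\to1$ almost surely on $E_T$. Hence $\mathbb P(E_T)=0$ for every $T$, and $\mathbb P(x_t\to\bar x)=0$. $\square$

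Lemma 4.2 turns the theorem into a dichotomy.

**Corollary 4.8.** *Suppose that Assumption 4.1 holds and all groups have size $m$. The set of points to which (3.2) converges with positive probability is the set of d-stationary points if $\sum_t\alpha_t^{m/2}=\infty$. Otherwise it is the set of l-stationary points.*

For $\alpha_t=t^{-\gamma}$ with $0<\gamma<1$, d-stationarity is thus guaranteed exactly when $\gamma\le2/m$. For $m\ge4$, the guarantee fails for every admissible sequence that satisfies the Robbins–Monro condition $\sum_t\alpha_t^2<\infty$. Small steps alone do not explain this failure.

**Proposition 4.9.** *Under Assumption 4.1(i)–(ii), the sequence (3.2) with $\xi_t\equiv0$ converges to a d-stationary point, whatever the group sizes.*

The proof is in Section A.6.

**Remark 4.10.** The stochastic iterates satisfy $\|x_{t+1}-x_t\|\to0$ in both regimes. This condition, used in Remark 4.4 of [12] for deterministic PGMs, therefore does not suffice for stochastic ones.

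**Remark 4.11.** Condition (ii) in Proposition 4.9 cannot be weakened to $\sum_t\alpha_t=\infty$. For (2.2) with $m=1$, $\lambda>2$ and $\alpha_t=1/(t+2)$, exact PGM admits the run $x_t=(2/(t+1),0)$. Its limit is not d-stationary.

## 5 Online sparse regression

Let $a_t\sim N(0,I_p)$ and $b_t=\langle a_t,x^\circ\rangle+\varepsilon_t$, where $\varepsilon_t\sim N(0,\sigma^2)$, $\sigma>0$, and all $a_t,\varepsilon_t$ are independent. We run (3.2) with the one-sample gradient $(\langle a_t,x_t\rangle-b_t)a_t$. A group is *irrelevant* if it lies outside $\operatorname{supp}x^\circ$.

**Theorem 5.1.** *Suppose that $1\le\|x^\circ\|_0\le K$, that $2\|x^\circ\|<\lambda\le\infty$, and that Assumption 4.1(ii) holds. Let $N$ be the number of transient irrelevant groups. From any $x_0\in\operatorname{dom}F$,*

$$
x_t\to x^\circ\ \text{almost surely}\quad\Longleftrightarrow\quad N\le K-\|x^\circ\|_0.
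$$

*If $N\ge K$, then $x_t\to0$ with positive probability.*

*Proof.* Up to a constant, $f(x)=\frac12\|x-x^\circ\|^2$, so (i) holds. Condition (iii) holds with

$$
\Sigma(x)=(\|x-x^\circ\|^2+\sigma^2)I_p+(x-x^\circ)(x-x^\circ)^\top.
$$

The sample gradient falls in any open ball with positive probability: take $a_t$ near its center and the residual near $1$. By Fatou's lemma, this probability is lower semicontinuous in $x_t$ and the center. Compactness gives (iv).

The points of $\mathcal X$ are the restrictions of $x^\circ$ to the sets $I\subset\operatorname{supp}x^\circ$. For each of them, $Z$ is the set of irrelevant groups, and only $x^\circ$ is d-stationary. By Theorem 4.7, a proper subset $I$ gives a possible limit exactly when $|I|\ge K-N$. Both assertions follow. $\square$

For example, let $K=\|x^\circ\|_0$ and $\alpha_t=(t+1)^{-1/2}$. One irrelevant group of five variables destroys consistency, while any number of irrelevant groups of four does not. If all groups are transient, no choice of $K<n$ restores consistency.

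## 6 Concluding remarks

Under Assumption 4.1, the improvement from l-stationarity to d-stationarity obtained in [12] survives gradient noise exactly when $\sum_t\alpha_t^{m/2}$ diverges. Beyond this threshold, stochastic PGM can return overly sparse solutions, the defect that [12] observed in proximal DC algorithms. The step size should therefore decay more slowly when the groups are larger.

We have not treated losses that are not strongly convex, small penalty parameters, growing mini-batches, or stochastic runs with step sizes of order $1/t$. The almost sure guarantee also uses the full support of the noise. The high-probability trapping in the last assertion of Theorem 4.7 does not.

## A Appendix

### A.1 Proof of Lemma 4.2

Strong convexity gives

$$
\langle x,\nabla f(x)\rangle\ge\|x\|\big(\mu\|x\|-\|\nabla f(0)\|\big). \tag{A.1}
$$

The left side vanishes on $\mathcal X$. Hence $\|x\|\le\|\nabla f(0)\|/\mu$ and $\|\nabla f(x)\|<\lambda$ there.

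Write $F=\min_{|S|=K}F_S$ with $F_S(x)=f(x)+\lambda\sum_{j\notin S}\|x^j\|$. Let $x[S]\in\mathcal X$ minimize $f$ subject to $\operatorname{supp}x\subset S$. Since $\|\nabla f(x[S])\|<\lambda$, it is the unique minimizer of $F_S$. The points $x[S]$ are exactly the points of $\mathcal X$ with $|Z|\ge K-|I|$.

A regular subgradient of $F$ at $x$ is a subgradient of every $F_S$ with $F_S(x)=F(x)$. Passing to a subsequence with constant $S$ shows that each l-stationary point minimizes some $F_S$.

Conversely, perturb $x[S]$ to a nearby $x$ with support exactly $S$. Near $x$ we have $F=F_S$. The vector equal to $\nabla f(x)$ on $S$ and to zero elsewhere is thus a regular subgradient at $x$. It tends to zero as $x\to x[S]$, so $x[S]$ is l-stationary.

If $\bar x$ is d-stationary and $F_S(\bar x)=F(\bar x)$, then $F_S'(\bar x;\cdot)\ge0$, so $\bar x=x[S]$. If $|I|<K$ and $j\in G$, moving $x^j$ along $-\nabla_jf(\bar x)$ gives a negative directional derivative. Hence $|I|=K$ or $G=\emptyset$.

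Conversely, let $\bar x\in\mathcal X$. If $|I|=K$, then $F=F_I$ near $\bar x=x[I]$, so $\bar x$ is a local minimizer. If $G=\emptyset$, it is a global minimizer. $\square$

### A.2 Proof of Lemma 4.3

We first bound return times.

**Lemma A.1.** *Let $t$ be large, $\nu>t$ a stopping time, and $R_0>0$. Let $(v_s)$ be adapted, with $v_{s+1}\le v_s+\alpha_s\chi_s$ for $t\le s<\nu$, where $\chi_s$ is $\mathcal F_{s+1}$-measurable. For these $s$, suppose that $\mathbb E_s|\chi_s|^q=O(1)$ for every $q$, and that $\mathbb E_s\chi_s\le-c$ whenever $v_s>R_0\alpha_s$. Let $t'$ be the first $s>t$ with $v_s\le R_0\alpha_s$ or $s=\nu$. Then:*

- *(a) $t'<\infty$ almost surely.*
- *(b) If $v_t\le R_0\alpha_t$, then $\sum_{s=t}^{t'-1}(1+|\zeta_s|)$ has bounded conditional moments of every order, whenever $\mathbb E_s|\zeta_s|^q=O(1)$ for every $q$ and $t\le s<\nu$.*
- *(c) $\limsup_sv_s\le0$ almost surely on $\{\nu=\infty\}$.*

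*Proof.* Put $\tau_l=\sum_{s=t}^{t+l-1}\alpha_s$. Assumption 4.1(ii) gives $\eta_{t+l}\le\eta_t+Cl^{1-\delta}$, so $\tau_l\ge c\,\alpha_tl^\delta$. On $\{t'>t+l\}$,

$$
0<v_{t+l}\le v_t+C\alpha_t-c\tau_l+M_l,
$$

where $M_l=\sum_{s=t}^{t+l-1}\alpha_s(\chi_s-\mathbb E_s\chi_s)\mathbf 1_{\{s<\nu\}}$. By Burkholder's inequality, its conditional $L^q$ norm is $O(\sqrt{\alpha_t\tau_l})$. Hence $\mathbb P_t(t'>t+l)=O(l^{-\delta q/2})$ once $c\tau_l\ge2(v_t+C\alpha_t)$. This proves (a).

If $v_t\le R_0\alpha_t$, that condition holds for all $l$ beyond a constant. By Minkowski's inequality, the $L^q$ norm in (b) is at most $C\sum_{l\ge0}\mathbb P_t(t'>t+l)^{1/q}$. This is bounded, since the tail decays faster than any power.

For (c), start at any time $t_1$ with $v_{t_1}\le R_0\alpha_{t_1}$. By (b) with $\zeta=\chi$, the probability that $v$ exceeds $\sqrt{\alpha_{t_1}}$ before the next such time is $O(\alpha_{t_1}^{q/2})$. These bounds are summable for large $q$, so the Borel–Cantelli lemma applies. $\square$

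*Boundedness.* Take $\|\nabla f(0)\|/\mu<\varrho'<\varrho$, and put

$$
v_s=\log\frac{1+\|x_s\|^2}{1+\varrho'^2},\qquad \chi_s=\frac{\|y_s\|^2-\|x_s\|^2}{\alpha_s(1+\|x_s\|^2)}.
$$

Since $\|x_{s+1}\|\le\|y_s\|$, we have $v_{s+1}\le v_s+\alpha_s\chi_s$. By (A.1), $\mathbb E_s\chi_s\le-c$ when $v_s>0$ and $s$ is large. Lemma A.1 shows that almost surely $x_s\in\mathcal B$ eventually.

*Approach to the sparse vectors.* For $x_s\in\mathcal B$ we have

$$
\|y_s-x_s\|+\|x_{s+1}-x_s\|\le C\alpha_s(1+\|\xi_s\|). \tag{A.2}
$$

Indeed, $\|x_{s+1}-y_s\|$ is at most $\sqrt n\lambda\alpha_s$ if $\lambda<\infty$, and at most $\|x_s-y_s\|$ if $\lambda=\infty$. In the latter case $D(x_s)=0$ for all $s$.

Let $\lambda<\infty$ and $D=D(x_s)>0$. Put $g=\nabla f(x_s)+\xi_s$, and write $x_s=\hat x+De$ with $\|\hat x\|_0\le K$ and $\|e\|=1$. Each shrunk group is multiplied by at most $(1-\alpha_s\lambda/D(y_s))_+$. Therefore

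$$
D(x_{s+1})\le\big(\|De-\alpha_sg\|-\alpha_s\lambda\big)_+\le D-\alpha_s\langle e,g\rangle-\alpha_s\lambda+\frac{2\alpha_s^2(\|g\|+\lambda)^2}{D}.
$$

Here we used $\sqrt{D^2+a}\le D+a/(2D)$ and $(a-D)_+\le a^2/D$. Since $\sup_{\mathcal B}\|\nabla f\|<\lambda$, there is $R_0\ge1$ such that $\mathbb E_sD(x_{s+1})\le D-c\alpha_s$ whenever $D>R_0\alpha_s$. This fixes $R_0$. By (A.2), Lemma A.1 applies to $v_s=D(x_s)$ until the exit from $\mathcal B$. Hence $D(x_s)\to0$ almost surely.

*Limit paths.* Almost surely,

$$
\max\Big\{\Big\|\sum_{s=t}^{l}\alpha_s\xi_s\Big\|:\ l\ge t,\ \sum_{s=t}^l\alpha_s\le1\Big\}\to0\quad(t\to\infty). \tag{A.3}
$$

To see this, replace $\xi_s$ by $\xi_s\mathbf 1_{\{x_s\in\mathcal B\}}$. The maximum then has $L^q$ norm $O(\sqrt{\alpha_t})$, and the Borel–Cantelli lemma applies.

Fix a run with all these properties. Then $x_{t+1}-x_t\to0$ and $D(y_t)\to0$. By (3.1), a group is shrunk only when its norm is $o(1)$.

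Place $x_t$ at time $\sum_{s<t}\alpha_s$ and interpolate linearly. On an interval of bounded length $\tau$, each group moves by at most $C\tau+o(1)$. This follows from (A.3) by splitting the interval at the first and last steps at which the group is shrunk.

Thus the paths started at any indices tending to infinity have a locally uniformly convergent subsequence. Its limit $z$ is Lipschitz, satisfies $\|z\|_0\le K$, and obeys $\dot z^j=-\nabla_jf(z)$ wherever $z^j\ne0$. Since $\dot z^j=0$ almost everywhere on $\{z^j=0\}$,

$$
\frac{d}{d\tau}f(z(\tau))=-\sum_{j\in\operatorname{supp}z(\tau)}\|\nabla_jf(z(\tau))\|^2\quad\text{for almost every }\tau.
$$

In particular, if $z(0)\notin\mathcal X$, then $f(z(\tau))<f(z(0))$ for all $\tau>0$.

Suppose that $f(x_t)$ does not converge. It then makes infinitely many upcrossings of some interval $[l_1,l_2]$ with $l_1<l_2$ and $l_1\notin f(\mathcal X)$. Start each upcrossing at its last index with value at most $l_1$. A limit path from these indices has $f(z(0))=l_1$, $f(z)\le l_1$ on $[0,1]$, and $f(z(1))<l_1$. So the corresponding late upcrossings fall below $l_1$ before reaching $l_2$, a contradiction.

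Hence $f(x_t)$ converges, and $f$ is constant on every limit path. All accumulation points therefore lie in $\mathcal X$. As $\mathcal X$ is finite and $x_{t+1}-x_t\to0$, the sequence converges. $\square$

### A.3 Proof of Lemma 4.4

Apply Lemma A.1 to $v_s=D(x_s)$, with $\nu$ the exit time from $\mathcal N$. Part (a) of that lemma gives infinitely many sparse times on $\{x_t\to\bar x\}$. Part (b) bounds the moments of $\Lambda_0=\sum_{s=t}^{t'-1}(1+\|\xi_s\|)$.

By (A.2), there is $C_2\ge1$ such that $\|d\|$, $\|y_s-x_t\|$ and $\|x_{s+1}-x_t\|$ are at most $C_2\alpha\Lambda_0$ for $t\le s<t'$. Put $\Lambda=(R_0+2C_2)\Lambda_0$. Then (a) follows, using $\eta_{t'}-\eta_t\le t^{-\delta}\Lambda$.

If $\|x_t^j\|>\alpha\Lambda$, then $\|y_s^j\|>(R_0+C_2)\alpha\Lambda_0\ge D(y_s)$ throughout the cycle. So (3.1) gives (b).

Let $M=\sum_{s=t}^{t'-1}\alpha_s\xi_s$. Optional stopping gives $\mathbb E_tM=0$ and $\mathbb E_tMM^\top=\mathbb E_t\sum_{s=t}^{t'-1}\alpha_s^2\Sigma(x_s)$. During the cycle,

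$$
\nabla f(x_s)=\nabla f(x_t)+O(\alpha\Lambda),\qquad\Sigma(x_s)=\Sigma(\bar x)+O(\|x_t-\bar x\|+\alpha\Lambda).
$$

For $i\notin G$ we have $\nabla_if(\bar x)=0$, so $d^i=-M^i+O\big(\alpha\Lambda(\|x_t-\bar x\|+\alpha\Lambda)\big)$. This proves (c), with

$$
\theta_1=\mathbb E_t\sum_{s=t}^{t'-1}\frac{\alpha_s}{\alpha},\qquad \theta=\mathbb E_t\sum_{s=t}^{t'-1}\frac{\alpha_s^2}{\alpha^2}.\qquad\square
$$

### A.4 Proof of Lemma 4.5

Write $u=x_t-\bar x$ and $Y=Y_t$. If $x_{t'}^j\ne x_t^j+d^j$, then $\|u^j\|\le\|x_t^j\|\le\alpha\Lambda$, by the choice of $\mathcal N$ and Lemma 4.4(b). Hence

$$
\|x_{t'}-\bar x\|^2=\|u\|^2+2\langle u,d\rangle+O(\alpha^2\Lambda^2).
$$

Lemma 4.4(a) then gives

$$
Y_{t'}-Y=2\langle u,d\rangle/\alpha+O\big(\alpha\Lambda^3(1+t^{-\delta}Y)\big). \tag{A.4}
$$

The groups in $G$ are $O(\alpha)$, so strong convexity gives $\langle u,\nabla f(x_t)\rangle\ge\mu\alpha Y-C\alpha$. Thus $\mathbb E_t(Y_{t'}-Y)\le-\mu\alpha Y+C\alpha$ for large $t$. Since $\alpha Y\le1$, we also have $|Y_{t'}-Y|\le C\Lambda^3\sqrt{\alpha(1+Y)}$. The binomial expansion yields

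$$
\mathbb E_tY_{t'}^k\le Y^k-k\mu\alpha Y^k+C\alpha(1+Y)^{k-1},
$$

which implies (4.2).

Next put $w=\Sigma_{ii}(\bar x)^{-1/2}x_t^i/\sqrt\alpha$, $\ e=\Sigma_{ii}(\bar x)^{-1/2}d^i/\sqrt\alpha$, and $\omega=\sqrt\alpha/r\le1/R_1$. For small $c_0$, the event $A^i$ implies $\|x_t^i\|>\alpha\Lambda$ and $\|e\|\le r/2$. Therefore

$$
r_{t'}^i=(\alpha/\alpha_{t'})^{1/2}\,\|w+e\|\ge r/2\quad\text{on }A^i. \tag{A.5}
$$

By Lemma 4.4(c),

$$
\mathbb E_te=O\big(\alpha(1+\sqrt Y)\big),\qquad\mathbb E_tee^\top=\theta\alpha I_{m_i}+O\big(\alpha^{3/2}(1+\sqrt Y)\big).
$$

Fix $a>0$ and $a'\ge0$. The variable $\|w+e\|^{-a}\mathbf 1_{A^i}$ differs from the second-order Taylor polynomial of $\|\cdot\|^{-a}$ at $w$ by $O(r^{-a}\omega^3\Lambda^3)$. On $A^i$ this is Taylor's theorem, and off $A^i$ it holds because $\omega\Lambda>c_0$. Replacing $\alpha_{t'}$ by $\alpha$ causes a relative error $O(\alpha\Lambda)$. Using $\sqrt\alpha\le r\le C\sqrt Y$, we obtain

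$$
\mathbb E_t\big[\alpha_{t'}^{a'}(r_{t'}^i)^{-a}\mathbf 1_{A^i}\big]
=\alpha^{a'}r^{-a}\Big\{1+\frac{\alpha}{r^2}\Big[\frac\theta2\,a(a+2-m_i)+O\big(\omega+r(1+\sqrt Y)\big)\Big]\Big\}.
$$

Apply this to each term of $h^\pm$. With $\Delta_mh=h''+(m-1)h'/r$, the result is

$$
\mathbb E_t\big[h_{t'}^\pm(r_{t'}^i)\mathbf 1_{A^i}\big]=h_t^\pm(r)+\frac{\theta\alpha}2\Delta_{m_i}h_t^\pm(r)+O\Big(\alpha r^{-\kappa-2}(1+r^{2\beta})\big(\omega+r(1+\sqrt Y)\big)\Big). \tag{A.6}
$$

Markov's inequality gives $1-\mathbb P_t(A^i)=O(\omega^{\kappa+3})$. Hence $\alpha^{-\kappa/2}(1-\mathbb P_t(A^i))=O(\alpha r^{-\kappa-2}\omega)$, which is covered by the same error term.

For large $R_1$ both functions $h_t^\pm$ are decreasing at $r$, so $\Delta_mh_t^\pm(r)$ is decreasing in $m$. Comparison with $m=\kappa+2$ gives

$$
\begin{aligned}
r^{\kappa+2}\Delta_{m_i}h_t^+&\le-\beta(\kappa-\beta)r^\beta-\beta(\kappa+\beta)\omega^\beta&&\text{if }m_i\ge\kappa+2,\\
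r^{\kappa+2}\Delta_{m_i}h_t^-&\ge\beta(\kappa-\beta)r^\beta+\beta(\kappa+\beta)\omega^\beta-2\beta\kappa r^{2\beta}&&\text{if }m_i\le\kappa+2.
\end{aligned}
$$

For large $R_1$, the term in $\omega^\beta$ absorbs the error $O(\alpha r^{-\kappa-2}\omega)$. After division by $\alpha$, the remaining unwanted terms are bounded by multiples of

$$
r^{2\beta-\kappa-2},\qquad r^{-\kappa-1}(1+\sqrt Y),\qquad r^{2\beta-\kappa-1}(1+\sqrt Y).
$$

Since $(\kappa+2)/(1-\beta)\le2k$, Young's inequality bounds each of these by $\epsilon\,r^{\beta-\kappa-2}+C_\epsilon(1+Y^k)$ for any $\epsilon>0$. Taking $\epsilon$ small proves (4.3) and (4.4). $\square$

### A.5 Proof of Lemma 4.6

Let $j$ be exposed. Put $e=-\nabla_jf(\bar x)/\|\nabla_jf(\bar x)\|$ and $\psi_s=\langle x_s^j,e\rangle/\alpha_s$. Let $Q\ge2R_0$ be a large constant.

Consider a cycle that starts with $\psi=\psi_t$ and $|\psi|\ge Q$. Call it *good* if $\Lambda<|\psi|/2$, and *bad* otherwise. The variable $\zeta=\langle d^j,e\rangle/\alpha$ satisfies $|\zeta|\le\Lambda$. By Lemma 4.4(c) and the choice of $\mathcal N$, we have $\mathbb E_t\zeta\ge c$.

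On a good cycle, $\psi_{t'}=(\alpha/\alpha_{t'})(\psi+\zeta)$. This has the sign of $\psi$ and modulus above $Q/2\ge R_0$. In particular, $j$ is exposed at $t'$ if $t'$ is sparse. Since $\alpha|\psi|\le1$, a good cycle also satisfies

$$
\frac1{\psi_{t'}}=\frac1\psi-\frac{\zeta}{\psi^2}+O\Big(\frac{\Lambda^2}{|\psi|^3}+\frac{t^{-\delta}\Lambda}{\psi^2}\Big).
$$

Let $\varphi_s=1-Q/\psi_s$, but set $\varphi_{t'}=-1$ after a bad cycle. Then $\varphi\in[-1,3]$. A bad cycle has probability $O(|\psi|^{-3})$, so for large $Q$ and $t$,

$$
\mathbb E_t\varphi_{t'}-\varphi_t\ge\frac Q{\psi^2}\Big(c-\frac C{|\psi|}-Ct^{-\delta}\Big)\ge0.
$$

Run cycles until one is bad, the iterates leave $\mathcal N$, or $|\psi|<Q$. This happens almost surely. Otherwise Lemma 4.4(b), (A.3) and $\sum_s\alpha_s=\infty$ would force $\langle x_s^j,e\rangle\to\infty$ along the ends of the cycles. We apply optional stopping to the bounded submartingale $\varphi$ in the first and third of the following cases.

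*Case 1: $\psi_t\ge2Q$.* Initially $\varphi\ge1/2$. At the end $\varphi\le1$, and $\varphi\le0$ unless the iterates have left $\mathcal N$. They therefore leave with probability at least $1/2$.

*Case 2: $-Q<\psi_t<2Q$.* Form $y^*$ from $x_t$ by adding $4Q\alpha e$ to group $j$ and setting to zero every other group of norm at most $R\alpha$. Since $j$ is exposed, $\|y^*\|_0\le K$. Also $\|y^*-x_t\|=O(\alpha)$.

By Assumption 4.1(iv), $\|y_t-y^*\|\le\alpha_{t+1}$ with probability at least a constant $\pi'>0$. On this event $D(x_{t+1})\le\alpha_{t+1}$, group $j$ is not shrunk, and $\psi_{t+1}\ge2Q$. So either $x_{t+1}\notin\mathcal N$ or Case 1 applies.

*Case 3: $\psi_t\le-Q$.* Initially $\varphi\ge1$, so with probability at least $1/2$ no bad cycle occurs. The iterates then leave $\mathcal N$, or reach Case 2 with $j$ exposed.

Thus $\pi=\pi'/4$ works. $\square$

### A.6 Proof of Proposition 4.9

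Once $\alpha_t\le1/(2L)$, the descent lemma, the proximal step and the convexity of $f$ give, for every $u$,

$$
F(x_{t+1})+\frac{\|x_{t+1}-x_t\|^2}{4\alpha_t}\le F(u)+\frac{\|u-x_t\|^2}{2\alpha_t}. \tag{A.7}
$$

Taking $u=x_t$ shows that $F(x_t)$ eventually decreases to a limit $F_\infty$.

Choose $S=S_t$ with $F_S(x_t)=F(x_t)$. The numbers $\min F_S$ take finitely many values, so $\min F_{S_t}\le F_\infty$ for large $t$. Now take $u=x_t+\frac{\mu\alpha_t}2(x[S]-x_t)$ in (A.7). The strong convexity of $F_S$ gives

$$
F(x_{t+1})-F_\infty\le(1-\mu\alpha_t/4)\big(F(x_t)-F_\infty\big).
$$

Since $\sum_{s<t}\alpha_s\ge ct^\delta$, both $F(x_t)-F_\infty$ and $\|x_{t+1}-x_t\|$ are $O(\exp(-ct^\delta))$. Hence $x_t$ converges to a point $\bar x$ with $F(\bar x)=F_\infty$, and $\|x_t-\bar x\|=o(\alpha_t)$.

Finally, take $u=\bar x+\alpha_td$ in (A.7), subtract $F(\bar x)$, and divide by $\alpha_t$. In the limit, $0\le F'(\bar x;d)+\|d\|^2/2$ for every $d$. Positive homogeneity in $d$ gives $F'(\bar x;d)\ge0$. $\square$
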